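\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\D}{\mathbb D}
\newcommand{\vx}{\boldsymbol x}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vt}{\boldsymbol t}
\newcommand{\vk}{\boldsymbol k}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\vv}{\boldsymbol v}
\newcommand{\vw}{\boldsymbol w}
\newcommand{\va}{\boldsymbol\alpha}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\vA}{\boldsymbol A}
\DeclareMathOperator{\dist}{dist}

\title{Deep Neural Networks with General Activations and Bounded Weights:\\ A Square-Root Law for $n$-Term Approximation in Sobolev Norms}
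\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that super-convergence does not depend on the smoothness class being approximated. A sum of $n$ elementary functions, such as finite elements on an arbitrary mesh, Fourier modes, kernels or ridge functions, can be reproduced in Sobolev norms by a deep network with about $\sqrt n$ parameters. The overhead is polynomial in the dimension and in the number of digits of accuracy. The activation only has to be analytic and non-affine on one interval, and all weights are bounded by a constant that depends on the activation alone. More generally, size $W$ and depth $L$ replace about $WL$ terms. For Lipschitz activations this is optimal among networks with bounded weights: on the convex hull of any sufficiently smooth elementary dictionary, the best error is the entropy number of index $WL$, up to logarithmic factors in the index. Sharp rates for Sobolev, Korobov and variation spaces follow.
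\end{abstract}

\section{Introduction}

Neural solvers for partial differential equations (PDEs), such as the Deep Ritz method \cite{EY} and physics-informed networks \cite{RPK}, minimize losses that are controlled by a Sobolev norm of the error. They compete with finite element, spectral, sparse grid, kernel and Monte Carlo methods, each of which returns a sum
\begin{equation}\label{eq:F}
F=\sum_{i=1}^n c_ig_i
\end{equation}
of elementary functions. The basic question is how many parameters a network needs to match such a sum. Emulating the terms one by one costs about $n$ parameters \cite{BGKP,EPGB,HLXZ}, which shows only that networks are no worse.

Yang and He \cite{YH} proved that, in Sobolev norms and with the activations used in practice, they can be better. On $\Omega=[0,1]^d$, networks of width $O(N\log N)$ and depth $O(L\log L)$ approximate the unit ball of $W^{s,\infty}$ in $W^{m,\infty}$ with error $O((NL)^{-2(s-m)/d})$. At fixed width this doubles the classical exponent, and they call the effect \emph{super-convergence}.

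Their theorem leaves three questions open. The first is whether the gain is special to Sobolev balls. The construction looks up a polynomial on a uniform grid, so it offers no comparison with adaptive meshes or with methods that avoid the curse of dimensionality. The second is whether the weights must be large. They diverge in \cite{YH}, and the authors remark that super-convergence may require this. The third is whether the rate is optimal. We answer the first two questions, and the third for networks with bounded weights.

\begin{condition}[Local nonlinearity]\label{cond}
The function $\sigma:\R\to\R$ is real analytic and not affine on some open interval.
\end{condition}

Of the terms in \eqref{eq:F} we ask only that each can be evaluated quickly in parallel. Boolean circuits have fan-in two, and integers are written in two's complement.

\begin{definition}[Simple functions]\label{def:simple}
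Let $\ell\ge2$ and $\kappa\ge1$. A function $g:\Omega\to[-2^\ell,2^\ell]$ is \emph{$(\ell,\kappa)$-simple} if for every integer $b\ge\ell$ there is $\hat g:\{0,\dots,2^b-1\}^d\to\Z$ such that
\[
|2^{-b}\hat g(\vk)-g(2^{-b}\vk)|\le2^{-b},
\]
and each binary digit of $\hat g(\vk)$ is computed from the digits of $\vk$ by a Boolean circuit of depth at most $\kappa\log_2(db)$.
\end{definition}

The circuits may depend arbitrarily on $g$ and $b$. The usual basis functions are simple, with $\ell$ of the order of the logarithm of their parameters; see Section~\ref{sec:examples}. The \emph{size} of a network is the number of its nonzero weights and biases, and its \emph{magnitude} is their largest absolute value.

\begin{theorem}[Square-root law]\label{thm:main}
Let $m\in\N$ and $\kappa\ge1$, and assume one of the following:
\begin{itemize}
\item[(a)] $\sigma$ satisfies Condition~\ref{cond};
\item[(b)] $\sigma$ is continuous, piecewise linear and not affine, and $m=0$.
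\end{itemize}
There are constants $M_\sigma$, depending only on $\sigma$, and $C=C(\sigma,m,\kappa)$ with the following property. Let $\ell\ge\log_2(4nd)$. Let $F$ be a continuous function of the form \eqref{eq:F}, where the $g_i$ are $(\ell,\kappa)$-simple and
\[
|c_i|\le2^\ell,\qquad \|F\|_{L^\infty(\Omega)}\le1,\qquad \|F\|_{W^{m+1,\infty}(\Omega)}\le2^\ell.
\]
Then for every integer $1\le r\le\sqrt n$ there is a $\sigma$-network $\phi$ of magnitude at most $M_\sigma$ with
\[
\operatorname{size}(\phi)\le(d\ell)^C\,\frac nr,\qquad
\operatorname{depth}(\phi)\le(d\ell)^C\,r,\qquad
\|F-\phi\|_{W^{m,\infty}(\Omega)}\le2^{-\ell}.
\]
\end{theorem}

For algebraic rates one takes $\ell=O(\log n)$, and $r=\lfloor\sqrt n\rfloor$ gives size $\sqrt n\,(d\log n)^{O(1)}$. The terms need not be localized or related to each other. All $n$ of them may contribute at every point.

To state the converse, let $K$ be a subset of a function space $X$ and put
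\[
E_{W,L}(K)_X=\sup_{f\in K}\inf_\phi\|f-\phi\|_X,
\]
where $\phi$ ranges over $\sigma$-networks of size at most $W$, depth at most $L$ and magnitude at most $M_\sigma$. The entropy number $\varepsilon_n(K)_X$ is the infimum of the radii for which $K$ is covered by at most $2^n$ balls of $X$.

\begin{theorem}[Entropy law]\label{thm:entropy}
Let $\sigma$ be Lipschitz and satisfy (a) or (b). Let $\D$ be a set of $(\ell_0,\kappa)$-simple functions that is bounded in $W^{m+1,\infty}(\Omega)$, and let $K$ be the closed convex hull of $\pm\D$ in $H^m(\Omega)$. For every $a>0$ there is $C$ such that, whenever $W\ge C$ and $\log^CW\le L\le W$,
\[
C^{-1}\varepsilon_{CWL\log W}(K)_{H^m}-W^{-a}
\;\le\;E_{W,L}(K)_{H^m}\;\le\;
C\,\varepsilon_{WL/\log^CW}(K)_{H^m}+W^{-a}.
\]
\end{theorem}

So if the entropy numbers of $K$ are of order $n^{-\beta}$, the optimal error at size $W$ is $W^{-2\beta}$ up to logarithms. The exponent is the same for tanh, GELU, sine and, when $m=0$, ReLU.

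\begin{remark}\label{rem:limits}
The weights are bounded, but they carry about $r$ digits each, so there is no conflict with lower bounds on the number of bits \cite{MX}. The exponents $C$ are large, and the theorems concern approximation only. We do not prove optimality for unrestricted weights. We also count nonzero weights: our wide networks are sparse, and we do not recover the dependence on the width obtained in \cite{YH} for dense layers.
\end{remark}

The proof has two main parts. In the first, each digit of each term is written as an entry of a product of $5\times5$ matrices. Interpolation over a finite field merges $r$ such products into one product of polynomial matrices, and evaluation at a small number turns the polynomials into real weights. Adding $r$ merged products gives one real number. About $r$ of its digits determine a sum of $r^2$ terms.

The second part reads those digits with bounded weights. A smooth activation distorts a signal of amplitude $\delta$ by a relative error of order $\delta$. A number with $r$ digits must therefore be stored at amplitude $2^{-r}$, and amplifying it to read one digit takes $r$ layers. Doing this for every digit would cancel the gain. We keep $\log r$ copies at different amplitudes and refresh them on a dyadic schedule, so that all amplifications together take $O(r\log r)$ steps.

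Section~\ref{sec:further} gives consequences and related work, and Section~\ref{sec:prelim} builds the basic network components. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:construction} and~\ref{sec:relu}, and Theorem~\ref{thm:entropy} in Section~\ref{sec:optimal}.

\section{Further Discussions}\label{sec:further}

\subsection{Activations, dictionaries and function classes}\label{sec:examples}

Condition~\ref{cond} holds for sigmoid, tanh, arctan, softplus, SiLU, Mish, GELU, ELU, softsign, sine and $\mathrm{ReLU}^k$ with $k\ge2$. Our networks evaluate $\sigma$ only inside its interval of analyticity, so global regularity places no limit on $m$. Case (b) covers ReLU, LeakyReLU and HardTanh.

Lemma~\ref{lem:simple} in Appendix~\ref{app:simple} shows that Fourier modes, Gaussians, neurons with the usual activations, and polynomials of bounded degree restricted to a simplex are simple. The last example gives a direct comparison with finite elements, with no assumption of quasi-uniformity or shape regularity.

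\begin{corollary}[Finite elements]\label{cor:fem}
Let $\sigma$ satisfy Condition~\ref{cond}, and fix $d,k,m\ge1$ and $1\le p<\infty$. Let $F\in W^{m,\infty}(\Omega)$, with $|F|\le1$, be a piecewise polynomial of degree $k$ on a triangulation of $\Omega$ with $n$ simplices. Suppose its monomial coefficients are bounded by $2^\ell$, where $\ell\ge\log_2(4nd)$. Then a $\sigma$-network $\phi$ of magnitude at most $M_\sigma$ and size at most $\ell^C\sqrt n$ satisfies $\|F-\phi\|_{W^{m,p}(\Omega)}\le2^{-\ell}$, where $C=C(\sigma,d,k,m,p)$.
\end{corollary}

Since Theorem~\ref{thm:main} is polynomial in $d$, it also reduces the Monte Carlo cost $\varepsilon^{-2}$ to $\varepsilon^{-1}$.

\begin{corollary}[Monte Carlo]\label{cor:mc}
Assume (a) or (b). Let $0<\varepsilon<1$ and $\ell\ge\log_2(4d/\varepsilon)$. Let $\D$ consist of $(\ell,\kappa)$-simple continuous functions with $\|g\|_{W^{m,\infty}}\le1$ and $\|g\|_{W^{m+1,\infty}}\le2^\ell$. Every function in the closed convex hull of $\pm\D$ is within $\varepsilon$ in $W^{m,\infty}(\Omega)$ of a $\sigma$-network of magnitude at most $M_\sigma$ and size at most $(d\ell)^C/\varepsilon$, where $C=C(\sigma,m,\kappa)$.
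\end{corollary}

One example is a real function $f(\vx)=\int e^{i\vw\cdot\vx}\,d\nu(\vw)$ with $\int(1+|\vw|)^s\,d|\nu|\le1$ and $s>m$, as in \cite{Barron}. Discard the frequencies above $\varepsilon^{-1/(s-m)}$ and use the dictionary $(1+|\vw|)^{-m}\cos(\vw\cdot\vx+\theta)$.

\begin{corollary}[Sharp rates]\label{cor:rates}
Let $\sigma$ be Lipschitz and satisfy (a) or (b). Fix $d$, an integer $s>m$ and $2\le p\le\infty$. For each class in Table~\ref{tab} there is $C$ such that, for $W\ge C$ and $\log^CW\le L\le W$,
\[
(WL)^{-\beta}\log^{-C}W\le E_{W,L}(K)_{W^{m,p}}\le(WL)^{-\beta}\log^CW.
\]
\end{corollary}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
Class & Unit ball $K$ & $\beta$\\\hline
Sobolev & $\|D^{\va}f\|_{L^\infty}\le1$ for $|\va|\le s$ & $(s-m)/d$\\\hline
Korobov & $\|D^{\va}f\|_{L^\infty}\le1$ for $\max_i\alpha_i\le s$ & $s-m$\\\hline
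Variation & $\overline{\operatorname{conv}}\{\pm(\vw\cdot\vx+\theta)_+^s:|\vw|=1,\ |\theta|\le\sqrt d\}$ & $\frac12+\frac{2(s-m)+1}{2d}$\\\hline
\end{tabular}
\caption{Exponents in Corollary~\ref{cor:rates}. With no restriction on the depth, the rate is $W^{-2\beta}$.}\label{tab}
\end{table}

The second row gives the extension to Korobov spaces proposed in the conclusion of \cite{YH}.

\subsection{Related Work}

Super-convergence rests on the bit extraction technique of \cite{BMM}. It was discovered for ReLU networks in \cite{Y18} and extended to H\"older, Sobolev and Besov classes in \cite{YZ,LSYZ,S23}. Mixed smoothness was treated for ReLU networks in \cite{YL,LZ,YF}. The trade-off between size and depth in Corollary~\ref{cor:rates} was found for H\"older balls in \cite{YZ}, which also shows that a point with $\sigma''\ne0$ suffices for nearly doubled rates in $L^\infty$. The transfer from ReLU to other activations is developed in \cite{ZLZ} for $L^\infty$ and in \cite{YH} for Sobolev norms. These constructions exploit locality: the value at a point depends on few stored coefficients.

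For smooth activations they also rely on limits in which the weights diverge. Super-convergence with bounded weights is known for ReLU networks \cite{OB}, where positive homogeneity is available. Smooth networks of constant depth with controlled weights attain the classical rate \cite{LWWZ}.

For general dictionaries, the transfer theorems of \cite{BGKP,EPGB} preserve the exponent of $n$-term approximation, whereas Theorem~\ref{thm:main} doubles it. For spectral Barron functions, \cite{MY} matches the shallow exponent with deep ReLU networks and asks whether super-convergence occurs. Lower bounds with twice the entropy exponent were proved in \cite{AFGM} for $L^p$ norms and piecewise polynomial activations, with no restriction on the weights.

Several of our tools are borrowed. We use Barrington's theorem \cite{Barr} and Kronecker substitution. Merging many computations by polynomial interpolation is standard in cryptography and complexity theory \cite{FY,AW,Will}. The amplifier in Lemma~\ref{lem:cells} is the Koenigs linearization at a repelling fixed point. The schedule in Lemma~\ref{lem:read} resembles that of on-line multiplication \cite{FS}. Patching polynomials with piecewise constant coefficients over shifted grids follows \cite{YZ,YH}. The bound on greedy approximation by entropy numbers is due to Li and Siegel \cite{LS}.

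\section{Preliminaries}\label{sec:prelim}

We use the following conventions.

\textbf{1.} A $\sigma$-network of depth $L$ is a composition of $L+1$ affine maps, with $\sigma$ applied coordinatewise between consecutive ones. There are no skip connections.

\textbf{2.} We write $\|f\|_{W^{m,\infty}}=\max_{|\va|\le m}\|D^{\va}f\|_{L^\infty}$ and $H^m=W^{m,2}$.

\textbf{3.} In Sections~\ref{sec:prelim}--\ref{sec:relu}, $C$ denotes constants depending only on $\sigma$, $m$ and $\kappa$, unless stated otherwise. Bounds on the magnitude depend only on $\sigma$.

\textbf{4.} The integer nearest to $y$ is $\langle y\rangle$, and $H$ is the Heaviside function.

\textbf{5.} Barrington's theorem \cite{Barr} states the following. If $\psi(\vz)$ is computed by a Boolean circuit of depth $k$, then $\psi(\vz)$ is the $(1,2)$ entry of a product of at most $4^k$ permutation matrices of order $5$, each of which depends on a single bit of $\vz$.

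In this section and the next, $\sigma$ satisfies Condition~\ref{cond}, $P\ge C$ is an integer, and $\tau=2^{-P}$.

\begin{lemma}\label{lem:cells}
There are $\rho>0$, independent of $P$, and holomorphic functions $\mathcal A,\iota,\mu,\zeta$, real at real arguments, such that
\begin{align*}
&|\mathcal A(u)-u|\le C|u|^2 &&(|u|<\rho),\\
&|\iota(u)-u|\le C\tau|u|^2,\qquad \mu(u,v)=uv\,(1+\tau\zeta(u,v)),\qquad|\zeta|\le C&&(|u|,|v|<100).
\end{align*}
The maps $\tau u\mapsto\mathcal A(u)$, $\tau u\mapsto\tau\iota(u)$ and $(\tau u,\tau v)\mapsto\tau\mu(u,v)$ are $\sigma$-networks of width at most $3$ and bounded magnitude. Their depths are $P$, $P+1$ and $P+1$.
\end{lemma}

\begin{proof}
Choose $t_0$ in the interval of analyticity with $\sigma'(t_0)\sigma''(t_0)\ne0$, and put
\[
\bar\sigma(u)=\frac{\sigma(t_0+u)-\sigma(t_0)}{\sigma'(t_0)},\qquad
\mathcal A(u)=(2\bar\sigma)^{\circ P}(\tau u).
\]
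Then $\mathcal A=f_1\circ\dots\circ f_P$, where $f_j(u)=2^j\bar\sigma(2^{-j}u)$ satisfies $|f_j(u)-u|\le C2^{-j}|u|^2$ on a fixed complex disc. For small $|u|$, induction shows that all partial compositions have modulus at most $2|u|$. Summing the displacements gives the estimate for $\mathcal A$.

The function $\Delta(u,v)=(\bar\sigma(u+v)-\bar\sigma(u)-\bar\sigma(v))/\bar\sigma''(0)$ vanishes on both axes and equals $uv\,(1+O(|u|+|v|))$. The remaining assertions hold for
\[
\iota(u)=\tau^{-1}\mathcal A\bigl(\tau^{-1}\bar\sigma(\tau^2u)\bigr),\qquad
\mu(u,v)=\tau^{-1}\mathcal A\bigl(\tau^{-1}\Delta(\tau u,\tau v)\bigr).\qedhere
\]
\end{proof}

We describe networks as \emph{machines} that act on a list of real \emph{registers}. One \emph{step} applies an affine map, then applies $\iota$ to single coordinates and $\mu$ to pairs of coordinates, and then applies a second affine map. Every row of these maps has absolute sum at most $10$, including the constant term. A register that is not in use still passes through $\iota$. In all our machines the contents of the registers stay in $[-4,4]$.

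By Lemma~\ref{lem:cells}, a machine with $T$ steps is a $\sigma$-network of depth $T(P+1)$ and bounded magnitude, in which all contents appear multiplied by $\tau$. We say that a register \emph{holds $y$ in the unit $\delta$} if its content is $\delta y$. Lemma~\ref{lem:cells}, Cauchy's estimates and the chain rule give three facts.
\begin{itemize}
\item[(M1)] Passing through $\iota$ changes a number $y$ held in the unit $\delta$ by at most $C\tau\delta y^2$. Any decrease of the unit takes one step. An increase by the factor $2^j$ takes $j$ doubling steps.
\item[(M2)] If $CT\tau\le1$, then $\iota^{\circ T}$ is within $CT\tau$ of the identity in $C^m([-4,4])$.
\item[(M3)] Let the inputs of a step depend on some variables, with derivatives of order $k$ bounded by $\Gamma^k$ for $1\le k\le m$. Then the corresponding derivatives of the outputs are bounded by $(C\Gamma)^k$. This holds for every $\Gamma>0$.
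\end{itemize}

\begin{lemma}[Short programs]\label{lem:short}
Consider a straight-line program of additions and multiplications with at most $T_0\ge2$ inputs and operations. Suppose that, on some set of inputs, its constants and intermediate values are bounded by $2^{T_0}$ and its inputs and outputs are bounded by $3$. If $P\ge T_0^C$, then a machine with $CT_0$ registers and $CT_0^2$ steps computes its outputs on that set with error at most $2^{T_0^C}\tau$ in all derivatives of order at most $m$.
\end{lemma}

\begin{proof}
Hold all values in the unit $2^{-T_0}$, and follow each product by $T_0$ doublings. At the end return to the unit $1$. This would be exact if $\iota$ were the identity and $\mu$ the product. Each actual step differs from the exact one by $O(\tau)$ in $C^{m+1}$. Induction on the steps keeps the contents in $[-4,4]$, and with the chain rule it gives the bound.
\end{proof}

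The precision $\tau$ will be far too low for long numbers. The next lemma produces bits that are much more accurate than the operations used to compute them.

\begin{lemma}[Switches]\label{lem:switch}
Let $C\tau\le\gamma\le\frac12$ and $0<\eta<\frac14$. A machine with $C$ registers and $C(\log(1/\gamma)+\log\log(1/\eta))$ steps computes a function $\Theta:[-1,1]\to[0,1]$ with
\[
|(\Theta-H)^{(k)}(u)|\le\eta\qquad(\gamma\le|u|\le1,\ 0\le k\le m).
\]
We call $\Theta$ a switch with margin $\gamma$ and tolerance $\eta$.
\end{lemma}

\begin{proof}
Two steps compute a function $\Pi$ within $O(\tau)$ of $(3u-u^3)/2$ on the complex disc $|u|\le3$. By Rouch\'e's theorem, $\Pi$ has exactly two critical points in $|u|\le2$. They are real and equal to $\pm1+O(\tau)$. Composing $\Pi$ on both sides with affine maps within $O(\tau)$ of the identity, we arrange that
\[
\Pi(\pm1)=\pm1,\qquad\Pi'(\pm1)=0
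\]
hold exactly. Then $\Pi$ is an increasing map of $[-1,1]$ onto itself, and $|\Pi(u)\mp1|\le2|u\mp1|^2$ on the complex discs $|u\mp1|\le\frac14$.

For $\gamma\le|u|\le\frac12$ we have $\Pi(u)/u\ge\frac54$. Hence $J_1\le C\log(1/\gamma)$ iterations bring every $u$ with $\gamma\le|u|\le1$ within $\frac18$ of its sign. After $J_2$ further iterations the two discs lie within $2^{-2^{J_2}}$ of their centers. By Cauchy's estimates and (M3), $\Theta=(1+\Pi^{\circ(J_1+J_2)})/2$ satisfies the claim with $2^{CJ_1-2^{J_2}}$ in place of $\eta$. Take $J_2=\lceil\log_2(CJ_1+\log_2(1/\eta))\rceil$.
\end{proof}

The output $z\in[0,1]$ of a switch is always used in the next step, before it passes through $\iota$. To multiply a content $v$ by it we use
\begin{equation}\label{eq:gate}
\operatorname{gate}(z,v)=\frac{\mu(z,v)}{1+\tau\zeta(1,0)}=\theta(z)v+O(\tau v^2),
\qquad\theta(z)=z\,\frac{1+\tau\zeta(z,0)}{1+\tau\zeta(1,0)}.
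\end{equation}
The function $\theta$ is increasing and $2$-Lipschitz on $[0,1]$, with $\theta(0)=0$ and $\theta(1)=1$.

\section{Construction of Deep Networks for $n$-Term Sums}\label{sec:construction}

We first pack a sum of Boolean functions into a real number and show how to read it. We then use these two tools to evaluate the coefficients of local polynomial approximations of $F$, and patch the polynomials together.

Call $y\in\R$ \emph{$(\Lambda,\gamma)$-readable} if $\dist(2^iy,\Z)\ge\gamma$ for $1\le i\le\Lambda+1$. Its \emph{signed digits} are
\[
e_i(y)=\langle2^iy\rangle-2\langle2^{i-1}y\rangle\in\{-1,0,1\},\qquad1\le i\le\Lambda.
\]
Every number within $\gamma2^{-\Lambda-2}$ of such a $y$ is $(\Lambda,\gamma/2)$-readable and has the same signed digits.

\subsection{Packing a sum into one real number}

Let $\vz\in\{0,1\}^S$. Consider a sum of $r^2$ terms
\begin{equation}\label{eq:block}
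\Sigma(\vz)=\sum_{i,j=1}^ra_{ij}\Bigl[\vA_{ij,1}^{z_1}\cdots\vA_{ij,S}^{z_S}\Bigr]_{12},
\end{equation}
where the $a_{ij}$ are integers and $\vA^0_{ij,l},\vA^1_{ij,l}$ are permutation matrices of order $5$. Let $q>\max\{r,4\sum|a_{ij}|\}$ be a prime.

By interpolation over $\mathbb F_q$ there are polynomials $a_i(X)$ and polynomial matrices $\vA^z_{i,l}(X)$, of degree less than $r$ and with coefficients in $\{0,\dots,q-1\}$, such that
\[
a_i(j)\equiv a_{ij},\qquad\vA^z_{i,l}(j)\equiv\vA^z_{ij,l}\pmod q\qquad(1\le j\le r).
\]
Let $B$ be the least power of two with $B\ge(10rq)^{S+2}$, and let $\Lambda$ be the least power of two with $\Lambda\ge r(S+1)\log_2B$. Define
\begin{equation}\label{eq:word}
Q_{\vz}(X)=\sum_{i=1}^ra_i(X)\Bigl[\vA^{z_1}_{i,1}(X)\cdots\vA^{z_S}_{i,S}(X)\Bigr]_{12},
\qquad y(\vz)=\frac{Q_{\vz}(1/B)}B+\frac1{B-1}.
\end{equation}
The products are taken in $\Z[X]$, without reduction. Note that $y(\vz)$ involves only $r$ matrix products.

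\begin{lemma}\label{lem:pack}
The number $y(\vz)$ is $(\Lambda,B^{-2})$-readable. There are integers $w_0,\dots,w_\Lambda\in[0,q)$, independent of $\vz$, such that
\[
\Sigma(\vz)\equiv Z(\vz):=w_0+\sum_{i=1}^\Lambda w_i\,e_i(y(\vz))\pmod q.
\]
\end{lemma}

\begin{proof}
Write $Q_{\vz}(X)=\sum_\nu c_\nu X^\nu$. The $c_\nu$ are nonnegative integers, they vanish for $\nu\ge r(S+1)$, and
\[
c_\nu+1\le Q_{\vz}(1)+1\le r^2q(5rq)^S+1\le B/4.
\]
Since $y=y(\vz)=\sum_{\nu\ge0}(c_\nu+1)B^{-\nu-1}$, the fractional part of $B^\nu y$ lies in $[1/B,1/3]$ for every $\nu\ge0$. Given $i\ge0$, choose $\nu$ so that $B^\nu/2^i$ is an integer less than $B$. Then
\[
1/B\le\dist(B^\nu y,\Z)\le B\dist(2^iy,\Z),
\]
which proves readability.

The bound on the fractional parts also gives, with $k=\log_2B$,
\[
c_\nu+1=\langle B^{\nu+1}y\rangle-B\langle B^\nu y\rangle=\sum_{l=1}^k2^{k-l}e_{k\nu+l}(y).
\]
By the interpolation conditions,
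\[
\Sigma(\vz)\equiv\sum_{j=1}^rQ_{\vz}(j)=\sum_{\nu<r(S+1)}c_\nu\sum_{j=1}^rj^\nu\pmod q.
\]
Substitute the formula for $c_\nu$ and reduce the coefficients modulo $q$.
\end{proof}

\subsection{Reading a long number with bounded weights}

In the next lemma, $\Lambda$ may be much larger than $P$.

\begin{lemma}\label{lem:read}
Let $\Lambda=2^\lambda$ with $\lambda\in\N$, let $0<\gamma\le\frac12$, and let $\sum_{i=1}^\Lambda|w_i|\le1$. Put $T=C\Lambda\log(\Lambda P/\gamma)$ and assume $C(\lambda+1)T\tau\le\gamma$. There is a machine with $C(\lambda+1)$ registers and at most $T$ steps that behaves as follows when its input holds $y\in[-\frac12,\frac12]$ in the unit $2^{-\Lambda}$.
\begin{enumerate}
\item All contents stay in $[-4,4]$, and the output has modulus at most $\frac32$.
\item If $y$ is $(\Lambda,\gamma)$-readable, the output is within $CT\tau$ of $\sum_iw_ie_i(y)$.
\end{enumerate}
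\end{lemma}

\begin{proof}
\emph{The machine.} For $0\le j\le\lambda$, register $j$ holds a number $y^{(j)}$ in the unit $\delta_j=2^{-2^j}$. Register $\lambda$ is the input. Let $\Theta$ be a switch with margin $\gamma/100$ and tolerance $\eta=\tau2^{-\Lambda}$. Round $i=1,\dots,\Lambda$ has three parts.
\begin{itemize}
\item[(i)] For $j=\lambda-1,\dots,0$ in this order, if $2^j$ divides $i-1$, overwrite $y^{(j)}$ by $y^{(j+1)}$. This takes $2^j$ doubling steps, because $\delta_j/\delta_{j+1}=2^{2^j}$.
\item[(ii)] Compute $\tilde e_i=\Theta\bigl(\frac12y^{(0)}-\frac18\bigr)-\Theta\bigl(-\frac12y^{(0)}-\frac18\bigr)$.
\item[(iii)] In one step, replace every $y^{(j)}$ by $2y^{(j)}-\tilde e_i$, and add $w_i\tilde e_i$ to the output register.
\end{itemize}
Register $j$ is overwritten $\Lambda/2^j$ times, so part (i) takes $\lambda\Lambda$ steps in total. Lemma~\ref{lem:switch} now gives the bound on the number of steps.

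Define $y_0=y$ and $y_i=2y_{i-1}-\tilde e_i$, using the values $\tilde e_i$ that the machine actually produces. We prove by simultaneous induction that $|y_{i-1}|\le\frac34$ and that, in part (ii) of round $i$,
\begin{equation}\label{eq:copies}
|y^{(j)}-y_{i-1}|\le C(\lambda+1)T\tau\le\gamma/100\qquad(0\le j\le\lambda).
\end{equation}

\emph{Agreement of the copies.} The same $\tilde e_i$ is subtracted from all copies, so errors arise only from $\iota$. By (M1), one step adds an error of at most $C\tau\delta_j$ to $y^{(j)}$. This includes the steps in which register $j$ is being overwritten, when its unit is at most $\delta_j$.

Such an error can pass only to registers $j'\le j$. If $j<\lambda$, it is erased from all of them at the next round $i$ with $2^j\mid i-1$. If $j=\lambda$, there are only $2^j$ rounds in all. In either case it is doubled at most $2^j$ times, so it never exceeds $C\tau\delta_j2^{2^j}=C\tau$. Summing over steps and registers proves \eqref{eq:copies}.

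\emph{Boundedness.} Suppose that $\bigl||y_{i-1}|-\frac14\bigr|\ge\gamma/16$. By \eqref{eq:copies}, both switches operate outside their margin. Hence $\tilde e_i$ is within $2\eta$ of the element of $\{-1,0,1\}$ nearest to $2y_{i-1}$, and $|y_i|\le\frac12+2\eta$.

If instead $|y_{i-1}-\frac14|<\gamma/16$, then $|2y_{i-1}-\frac12|\le\frac1{16}$ and $\tilde e_i\in[-\eta,1]$. This gives $|y_i|\le\frac9{16}+\eta$. The case of $-\frac14$ is symmetric. The induction is complete, and the first assertion follows because $|\tilde e_i|\le1$.

\emph{Correctness.} Let $y$ be readable, and put $y_i^*=2^iy-\langle2^iy\rangle$. Then $y_0^*=y$ and $e_i(y)=\langle2y^*_{i-1}\rangle$. Since $4y_{i-1}^*\equiv2^{i+1}y\pmod1$, we have $\bigl||y^*_{i-1}|-\frac14\bigr|\ge\gamma/4$. By induction, every round falls in the first case above, and
\[
|\tilde e_i-e_i(y)|\le2\eta,\qquad|y_i-y_i^*|\le2\eta(2^i-1)\le2\tau.
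\]
The output register acquires a further error of at most $CT\tau$ by (M1).
\end{proof}

\subsection{Approximation of piecewise constant coefficients}

Fix integers $b\ge\log_2(4nd)$ and $1\le r\le\sqrt n$. A \emph{table} is a function on $\{0,\dots,2^b-1\}^d$ of the form $\sum_ia_i\psi_i$, with at most $Cnb$ terms. Here the $a_i$ are integers with $|a_i|\le2^{Cb}$, and the $\psi_i$ are Boolean functions of the $db$ input digits with circuits of depth $C\log(db)$.

From now on $(db)^C\le P\le2^b$, with $C$ large. A function is \emph{negligible} at a point if its derivatives of orders $0,\dots,m$ there are at most $2^{(db)^C}\tau$, where $C$ is independent of $P$ and of the point.

\begin{proposition}\label{prop:table}
Let $\Sigma_\nu$ be a family of at most $(db)^C$ tables. There are a number $1\le M\le2^{(db)^C}$, a smooth function $\chi:[0,2^b)^d\to[0,1]$, and a machine with input $2^{-b}\vt$ and outputs $\tilde\chi(\vt),V_\nu(\vt)\in[-3,3]$, such that:
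\begin{enumerate}
\item $\|\chi\|_{W^{m,\infty}}\le(ndbP)^C$, and $\tilde\chi-\chi$ is negligible;
\item $1-\chi$ is negligible wherever $\dist(t_i,\Z)\ge1/(2d+2)$ for all $i$;
\item $MV_\nu(\vt)-\chi(\vt)\Sigma_\nu(\lfloor\vt\rfloor)$ is negligible wherever no $t_i$ is an integer.
\end{enumerate}
As a network, the machine has depth at most $(db)^CPr$ and size at most $(db)^CPn/r$.
\end{proposition}

\begin{proof}
Let $\log_2(1/\eta)=(ndbP)^{C_1}$. The machine will have $T\le(db)^Cr\log\log(1/\eta)$ steps, with $C$ independent of $C_1$. We can therefore fix $C_1$ so that every expression $2^{CT}\eta^{1/(m+1)}$ below is at most $\tau$. Since $P\le2^b$, we then have $T\le(db)^Cr$.

\emph{Step 1: tests.} Put $E=2(d+1)^3$ and $\delta=1/(2\pi\sqrt E)\ge2^{-3b}$. Call $\vt$ \emph{regular} if $\dist(t_i,\Z)\ge\delta$ for all $i$. Define
\[
u_{il}(\vt)=-\tfrac12\sin(\pi t_i/2^l)\quad(0\le l<b),\qquad
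u_*(\vt)=\frac1{2d}\Bigl(\frac12-\sum_{i=1}^d\cos^{2E}(\pi t_i)\Bigr).
\]
At regular points $|u_{il}|\ge2^{-4b}$, and $H(u_{il})$ is the digit of weight $2^l$ in $\lfloor t_i\rfloor$. At the other points, some $\cos^{2E}(\pi t_i)$ is at least $1-E\pi^2\delta^2=\frac34$, so $u_*\le-1/(8d)$. At the points in assertion 2, each of these powers is at most $e^{-2(d+1)}\le1/(4d)$, so $u_*\ge1/(8d)$.

For $|t|\le2^b$ and $k\ge Cb$, the polynomial $(1+\sqrt{-1}\,\pi t2^{-k})^{2^k}$ approximates $\exp(\sqrt{-1}\,\pi t)$ and its first $m$ derivatives within $C2^{2b-k}$. It is computed by $k$ complex squarings. By Lemma~\ref{lem:short} and (M2), we can compute all the tests and keep them for $T$ steps, with error at most $2^{-10b}$ in $C^m$.

\emph{Step 2: blocks.} Apply Barrington's theorem to each $\psi_i$. By inserting identity matrices, make all products read the input digits in the same cyclic order and have the same length $S\le(db)^C$. Adding zero terms if necessary, split each table into $N=\lceil Cnb/r^2\rceil$ blocks of the form \eqref{eq:block}, where $\vz$ lists the digits in the order read. One prime $q\le2^{Cb}$ serves all blocks. Then $\log_2B\le(db)^C$ and $\Lambda\le(db)^Cr$. The blocks run in parallel, each performing Steps 3 and 4.

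\emph{Step 3: forming $y(\vz)$.} The matrices $\bar\vA^z_{i,l}=\vA^z_{i,l}(1/B)/(10q)$ have entries in $[0,\frac15]$. Hold a row vector $\vv\in\R^5$ and a number $\tilde y$, initially $1/(B-1)$, in the unit $2^{-\Lambda}$. For $i=1,\dots,r$, start from
\[
\vv=B^{-1}(10q)^Sa_i(1/B)\,(1,0,0,0,0),
\]
whose $\ell^1$ norm is at most $1/(10r)$. For $l=1,\dots,S$, apply a switch with margin $2^{-5b}$ and tolerance $\eta$ to the test for $z_l$. With its output $z$, set
\begin{equation}\label{eq:update}
\vv'=\operatorname{gate}(z,\vv),\qquad\vv\leftarrow(\vv-\vv')\bar\vA^0_{i,l}+\vv'\bar\vA^1_{i,l},
\end{equation}
where the gate acts on the contents of the five registers. After $l=S$, add the second entry of $\vv$ to $\tilde y$.

By \eqref{eq:gate}, the update multiplies $\vv$ by a convex combination of $\bar\vA^0_{i,l}$ and $\bar\vA^1_{i,l}$, up to an error $C\tau2^{-\Lambda}$. Such a multiplication does not increase $\ell^1$ norms, so errors are not amplified. Hence $|\tilde y|\le\frac12$ for every $\vt$. At regular points, comparison with \eqref{eq:word} gives
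\[
|\tilde y-y(\vz)|\le CT(\tau2^{-\Lambda}+\eta)\le B^{-2}2^{-\Lambda-2}.
\]
Here we used $\eta\le\tau2^{-\Lambda}$ and the lower bound on $P$. At such points $\tilde y$ is $(\Lambda,B^{-2}/2)$-readable and has the signed digits of $y(\vz)$.

\emph{Step 4: recovering the sum.} Apply Lemma~\ref{lem:read} with the weights $w_i/(2q\Lambda)$ of Lemma~\ref{lem:pack}, and add $w_0/(2q\Lambda)$. We obtain a content $\tilde Z/(2q\Lambda)$ with $|\tilde Z|\le4q\Lambda$ for every $\vt$. At regular points it is within $CT\tau$ of $Z/(2q\Lambda)$.

It remains to reduce modulo $q$. Let $\Lambda'$ be the least power of two with $2^{\Lambda'}\ge16\Lambda$, and put $M'=q2^{\Lambda'}$ and $y'=(Z+\frac14)/M'$. The number $2^{\Lambda'+1}y'=(2Z+\frac12)/q$ is at distance at least $1/(2q)$ from $\Z$. So $y'$ is $(\Lambda',1/(2M'))$-readable. Since $|y'|<\frac12$ and $|\Sigma|<q/4$,
\[
\sum_{i=1}^{\Lambda'}2^{-i}e_i(y')=2^{-\Lambda'}\Bigl\langle\frac{Z+1/4}q\Bigr\rangle=\frac{Z-\Sigma}{M'}.
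\]
Apply Lemma~\ref{lem:read} to $(\tilde Z+\frac14)/M'$, which always lies in $[-\frac12,\frac12]$, and subtract the output from $\tilde Z/M'$. Because $M'\le2^{(db)^C}$, the error in $\tilde Z$ does not change the signed digits at regular points. The result is bounded by $2$ everywhere and is within $CT\tau$ of $\Sigma/M'$ at regular points.

Let $R_\nu$ be the average of these results over the $N$ blocks of $\Sigma_\nu$, and put $M=NM'$. By (M3), the derivatives of $R_\nu$ are at most $2^{CT}$ everywhere. Moreover, $R_\nu$ depends on $\vt$ only through the outputs of the switches in Step 3. At regular points their derivatives of orders $1,\dots,m$ are at most $C\eta$, so (M3) bounds those of $R_\nu$ by $2^{CT}\eta^{1/(m+1)}\le\tau$. Thus $MR_\nu-\Sigma_\nu(\lfloor\vt\rfloor)$ is negligible at regular points.

\emph{Step 5: the window.} Let $\chi$ be the output of a switch with margin $1/(16d)$ and tolerance $\eta$, applied to the stored test $u_*$. This test has $C^m$ norm at most $(2d)^C$, and the switch has $C\log(ndbP)$ steps. So (M3) gives the bound in assertion 1, and Step 1 gives assertion 2. The last step outputs
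\[
\tilde\chi=\iota(\chi),\qquad V_\nu=\mu(\chi,R_\nu)=\chi R_\nu\bigl(1+\tau\zeta(\chi,R_\nu)\bigr).
\]
At regular points, assertion 3 follows from Step 4. At the other points, $\chi$ and its derivatives are at most $(2d)^C\eta$. This outweighs the bound $2^{CT}$ for $R_\nu$, so $MV_\nu$ and $\chi\Sigma_\nu$ are both negligible.

There are $(db)^Cn/r^2$ blocks. Each has $(db)^C$ registers and reads only these and the tests. The averages add $(db)^CN$ weights. This gives the stated size and depth.
\end{proof}

\subsection{The square-root law in $W^{m,\infty}$}

We prove a pointwise estimate, which also covers finite elements. Let $h=2^{-b}$. For $\vx\in\Omega$, let $\omega(\vx)$ be the largest essential oscillation of $D^{\va}F$, $|\va|\le m$, on the set
\[
\Omega_{\vx}=\{\vx'\in\Omega:|\vx'-\vx|_\infty<(2m+4)h\}.
\]

\begin{proposition}\label{prop:point}
Let $F$, $\ell$ and $r$ be as in Theorem~\ref{thm:main}, with the bound on $\|F\|_{W^{m+1,\infty}}$ weakened to $\|F\|_{W^{\max(m,1),\infty}}\le2^\ell$. For every integer $b\ge C\ell$ there is a $\sigma$-network $\phi$ of magnitude at most $M_\sigma$, depth at most $(db)^Cr$ and size at most $(db)^Cn/r$ such that
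\[
|D^{\va}(\phi-F)(\vx)|\le(ndb)^C\bigl(\omega(\vx)+2^\ell h\bigr)\qquad(|\va|\le m,\ \text{a.e. }\vx\in\Omega).
\]
\end{proposition}

\begin{proof}
We take $P=(db)^{C_2}$, where the integer $C_2$ is so large that all negligible quantities below are at most $h^{m+1}$. The requirement $P\le2^b$ follows from $b\ge C\ell$. Put $J=2^b-m-1$, $\vy=J\vx$ and $G(\vy)=F(h\vy)$. Derivatives in Steps 1--3 are taken in $\vy$.

\emph{Step 1: local polynomials.} Each $c_ig_i$ is $(2\ell,C)$-simple by Appendix~\ref{app:simple}. Use Definition~\ref{def:simple} with $(m+1)b$ digits and restrict to the grid of mesh $h$. This gives integers $\hat g_i(\vk)$ whose sum $\hat G(\vk)$ satisfies
\[
|h^{m+1}\hat G(\vk)-G(\vk)|\le nh^{m+1}.
\]
The Lagrange basis of total degree $m$ for the nodes $\vb\in\N^d$, $|\vb|\le m$, is
\[
\mathcal L_{\vb}(\vy)=\binom{m-y_1-\dots-y_d}{m-|\vb|}\prod_{i=1}^d\binom{y_i}{\beta_i},
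\]
and $m!\,\mathcal L_{\vb}$ has integer coefficients. For $\vk\in\{0,\dots,J\}^d$ define $I_{\vk}$ and $\Sigma_{\va}(\vk)$ by
\[
I_{\vk}(\vy)=h^{m+1}\sum_{|\vb|\le m}\hat G(\vk+\vb)\mathcal L_{\vb}(\vy-\vk)
=\frac{h^{m+1}}{m!}\sum_{|\va|\le m}\Sigma_{\va}(\vk)\,\vy^{\va}.
\]
For the remaining $\vk$, which are never used, read $\vk+\vb$ modulo $2^b$.

The contribution of $\hat g_i$ to $\Sigma_{\va}(\vk)$ is an integer with $Cb$ digits. It is a polynomial of degree at most $m+1$, with $(2d)^C$ terms, in $\vk$ and the values $\hat g_i(\vk+\vb)$. Its digits therefore have circuits of depth $C\log(db)$. Expanding in these digits shows that $\Sigma_{\va}$ is a table.

Suppose $|\vy-\vk|_\infty\le1$. The box $Y=(\vk+[-1,m+1]^d)\cap[0,2^b]^d$ contains $\vy$ and the nodes $\vk+\vb$, and $hY\subset\Omega_{\vx}$. The derivatives of $G$ of order $m$ are within $h^m\omega(\vx)$ of constants on $Y$. Integrating gives a polynomial of degree $m$ within $(Cd)^mh^m\omega(\vx)$ of $G$ in $W^{m,\infty}(Y)$. Interpolation reproduces this polynomial, so almost everywhere
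\begin{equation}\label{eq:local}
|D^{\va}(I_{\vk}-G)(\vy)|\le(2d)^Ch^m\bigl(\omega(\vx)+nh\bigr)\qquad(|\va|\le m).
\end{equation}

\emph{Step 2: patching.} For $j=0,\dots,d$, let $\vt_j=\vy+\frac j{d+1}(1,\dots,1)$ and $\vk_j=\lfloor\vt_j\rfloor$. Apply Proposition~\ref{prop:table} to the tables $\Sigma_{\va}$ at each $\vt_j$, in parallel, and write $\chi_j=\chi(\vt_j)$. Define
\[
\Phi(\vy)=\frac{h^{m+1}M}{m!}\sum_{j=0}^d\ \prod_{i<j}(1-\chi_i)\sum_{|\va|\le m}V_{\va}(\vt_j)\,\vy^{\va}.
\]
By assertion 3 and a telescoping sum, almost everywhere and up to a negligible term,
\[
\Phi-G=\sum_{j=0}^d\chi_j\prod_{i<j}(1-\chi_i)\,(I_{\vk_j}-G)-G\prod_{j=0}^d(1-\chi_j).
\]
A given coordinate of $\vt_j$ is at distance less than $1/(2d+2)$ from $\Z$ for at most one $j$. There are $d$ coordinates and $d+1$ shifts, so assertion 2 applies to some $j$. Hence the last product is negligible. By assertion 1 and \eqref{eq:local},
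\begin{equation}\label{eq:global}
|D^{\va}(\Phi-G)(\vy)|\le(ndb)^Ch^m\bigl(\omega(\vx)+h\bigr)\qquad(|\va|\le m).
\end{equation}
The hypothesis on $F$ gives $h^m\omega\le Cd2^\ell h$. So $|\Phi|\le2$ when $b\ge C\ell$. Also, the derivatives of $\Phi$ up to order $m$ are at most $2^{Cb}$.

\emph{Step 3: the output.} Inside the network, contents appear multiplied by $\tau$. We amplify by $\mathcal A$ and correct its distortion in advance. By Lemma~\ref{lem:cells} there is $c=c(\sigma)>0$ such that $u\mapsto\mathcal A^{-1}(cu)$ is holomorphic and bounded by $\min(1,\rho)/4$ on $|u|\le8$. Let $U$ be its Taylor polynomial of degree $C_3b$. Then
\[
c^{-1}\mathcal A(U(u))=u+O(2^{-C_3b})\qquad(|u|\le4).
\]
For large $C_3$, Cauchy's estimates show that \eqref{eq:global} also holds with $c^{-1}\mathcal A(U(\Phi))$ in place of $\Phi$.

A straight-line program of length $(db)^C$, with exponent independent of $C_2$, computes $U(\Phi)$ from $\vx$, the $\chi_j$ and the $V_{\va}(\vt_j)$. The machine has these inputs up to negligible errors, by (M2) and assertion 1. By Lemma~\ref{lem:short} it computes $U(\Phi)$ with negligible error. We obtain $\phi$ by appending the $P$ layers of $\mathcal A$ and the output factor $c^{-1}$.

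\emph{Step 4: return to $\vx$.} The change of variables multiplies derivatives by at most $J^m\le h^{-m}$. Finally, $G(J\vx)=F(\vartheta\vx)$ with $\vartheta=1-(m+1)h$, and $\vartheta\vx\in\Omega_{\vx}$. The derivatives of $F(\vartheta\vx)-F(\vx)$ up to order $m$ are therefore at most $\omega(\vx)+C2^\ell h$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Here $\omega\le Cd2^\ell h$. Apply Proposition~\ref{prop:point} with $b=\lceil C_4\ell\rceil$. Since $nd\le2^\ell$, the error is at most $b^C2^{C\ell-b}$. This is less than $2^{-\ell}$ for large $C_4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fem}]
Constants may now depend on $d$, $k$ and $p$. The relatively open faces of the triangulation partition $\Omega$. By Lemma~\ref{lem:simple}, $F$ is a sum of at most $2^{d+1}n$ functions that are $(C\ell,C)$-simple. We have $\omega\le2^{C\ell}$ everywhere, and $\omega(\vx)\le2^{C\ell}h$ unless $\Omega_{\vx}$ meets a facet. The exceptional set has measure at most $Cnh$. Proposition~\ref{prop:point} with $r=\lfloor\sqrt n\rfloor$ gives an error of at most $b^C2^{C\ell}h^{1/p}$ in $W^{m,p}$. Take $b$ to be a large multiple of $\ell$.
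\end{proof}

\section{Approximation results for piecewise linear activations}\label{sec:relu}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
First let $\sigma$ be ReLU. We use the same construction with simpler components, and we store contents without the factor $\tau$.
\begin{itemize}
\item The map $\iota(u)=u_+-(-u)_+$ is the exact identity.
\item For $\mu$ we take the product network of \cite{Y17}. It has error at most $\tau$ on $[-40,40]^2$ and depth $O(P)$. Its width, weights and intermediate values are bounded.
\item In a switch we replace $\Pi$ by $u\mapsto\max(-1,\min(1,2u))$. The switch is then exact outside its margin.
\item We put $\operatorname{gate}(z,v)=\max(-z,\min(z,v))$. This equals $zv$ when $z\in\{0,1\}$ and $|v|\le1$. It lies between $0$ and $v$ for every $z\in[0,1]$, so \eqref{eq:update} still does not increase the $\ell^1$ norm.
\end{itemize}
Since $m=0$, no derivative estimates are needed. The estimates of values in Lemmas~\ref{lem:short} and~\ref{lem:read} and Propositions~\ref{prop:table} and~\ref{prop:point} remain valid, with $V_\nu=\chi R_\nu+O(\tau)$. We output the computed value of $\Phi$ directly, without $U$ and $\mathcal A$. All preactivations and all absolute row sums of this network are bounded by an absolute constant.

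A general $\sigma$ in case (b) has a point $t_0$ with one-sided slopes $a_-\ne a_+$. For small $u$,
\[
\sigma(t_0+u)-\sigma(t_0)=a_-u+(a_+-a_-)u_+.
\]
One of the slopes is nonzero, and a neuron on that piece reproduces $u$. So two $\sigma$-neurons reproduce ReLU near $0$. After rescaling by a constant they do so on the whole range that is used.
\end{proof}

\begin{remark}\label{rem:scale}
Suppose that only $\|F\|_{L^\infty}\le\Gamma$ is known, for an integer $\Gamma\le2^\ell$. Apply Theorem~\ref{thm:main} to $F/\Gamma$ with $2\ell$ in place of $\ell$. The last two hidden layers can be taken of bounded width. Repeat the neurons of the last one $\Gamma$ times, and supply the output bias through constant neurons. This approximates $F$ with bounded magnitude and $O(\Gamma)$ additional weights.
\end{remark}

\section{Optimal Rates and Metric Entropy}\label{sec:optimal}

The lower bound uses the usual covering argument, followed by smoothing to pass to Sobolev norms.

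\begin{lemma}\label{lem:lower}
Let $\sigma$ be Lipschitz, let $1\le p\le\infty$, and let $K$ be bounded in $W^{m+1,p}(\Omega)$. For every $a>0$ there is $C$ such that, for $W\ge2$ and $1\le L\le W$,
\[
\varepsilon_{CWL\log W}(K)_{W^{m,p}}\le C\bigl(E_{W,L}(K)_{W^{m,p}}+W^{-a}\bigr).
\]
\end{lemma}

\begin{proof}
After neurons without outgoing weights are deleted, every hidden layer has at most $W$ neurons. So there are at most $W^{CW}$ patterns of nonzero parameters. For each pattern, induction on the layers shows that the map from parameters to $L^\infty(\Omega)$ has Lipschitz constant at most $W^{CL}$. Put $h=W^{-a}$. It follows that the networks have an $h^{m+1}$-net in $L^\infty$ with at most $2^{CWL\log W}$ elements.

Let $S_h$ be Stein's extension operator \cite{Stein} followed by mollification at scale $h$. It is uniformly bounded on $W^{m,p}$, and
\[
\|S_hu\|_{W^{m,p}}\le Ch^{-m}\|u\|_{L^\infty},\qquad\|u-S_hu\|_{W^{m,p}}\le Ch\|u\|_{W^{m+1,p}}.
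\]
Let $f\in K$, let $\phi$ be a network, and let $\psi$ be a nearest element of the net. Writing $f-S_h\psi=(f-S_hf)+S_h(f-\phi)+S_h(\phi-\psi)$ gives
\[
\|f-S_h\psi\|_{W^{m,p}}\le Ch+C\|f-\phi\|_{W^{m,p}}.
\]
The functions $S_h\psi$ are the centers of the required cover.
\end{proof}

The next lemma is the greedy estimate of \cite{LS}. We repeat the argument in an enlarged space, in order to bound the coefficients as well.

\begin{lemma}\label{lem:greedy}
Let $K$ be the closed convex hull of $\pm\D$ in a Hilbert space $X$, and let $\varepsilon>\varepsilon_n(K)_X$. For every $f\in K$ there are $g_1,\dots,g_n\in\D$ and numbers $c_i$ with
\[
\Bigl\|f-\sum_{i=1}^nc_ig_i\Bigr\|_X\le C\varepsilon,\qquad\sum_{i=1}^nc_i^2\le C,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
By density we may assume that $\D$ is finite and $f=\sum_ga_gg$ with $\sum|a_g|\le1$. In $X\oplus\ell^2(\D)$ put $\tilde g=(g,\varepsilon\mathbf 1_{\{g\}})$ and $\tilde f=\sum a_g\tilde g$. The convex hull of the $\pm\tilde g$ is covered by $2^n$ balls of radius $2\varepsilon$.

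Let $R_0=\tilde f$. Choose $\tilde g_k$ to maximize $|(R_{k-1},\tilde g)|$, and let $R_k$ be the component of $\tilde f$ orthogonal to $\tilde g_1,\dots,\tilde g_k$. Stop if $R_k=0$, in which case the bound on $R_n$ below is trivial. Let $d_k$ be the distance from $\tilde g_k$ to the span of its predecessors. Since $|(R_{k-1},\tilde g_k)|\ge(R_{k-1},\tilde f)=\|R_{k-1}\|^2$, we have
\[
\|R_k\|^2\le\|R_{k-1}\|^2-\|R_{k-1}\|^4/d_k^2,
\qquad\text{and so}\qquad\|R_k\|^{-2}\ge\|R_{k-1}\|^{-2}+d_k^{-2}.
\]
The arithmetic--geometric mean inequality gives $\|R_n\|\le n^{-1/2}(\prod_kd_k)^{1/n}$.

The convex hull of $\pm\tilde g_1,\dots,\pm\tilde g_n$ has volume $2^n\prod_kd_k/n!$. By the covering, this volume is at most $2^n(C\varepsilon/\sqrt n)^n$. Hence $\|R_n\|\le C\varepsilon$. The two components of $R_n$ are $f-\sum_gc_gg$ and $\varepsilon(a-c)$, where $c$ has at most $n$ nonzero entries. Both claims follow.
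\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
The lower bound is Lemma~\ref{lem:lower}. For the upper bound, let $\ell$ be a large multiple of $\log W$, and let $\Xi=(d\ell)^C$ be the factor in Theorem~\ref{thm:main} applied with $2\ell$. Put
\[
r=\lfloor L/(2\Xi)\rfloor,\qquad n=r\lfloor W/(2\Xi)\rfloor.
\]
Then $1\le r\le\sqrt n$ and $n\ge WL/(16\Xi^2)$. Given $f\in K$, apply Lemma~\ref{lem:greedy} with $\varepsilon=\varepsilon_n(K)+W^{-a-1}$. The resulting sum $F$ satisfies $\|F\|_{W^{m+1,\infty}}\le C\sqrt n$. By Theorem~\ref{thm:main} and Remark~\ref{rem:scale}, it is within $W^{-a-1}$ of a network of depth at most $L$ and size at most $W/2+C\sqrt n\le W$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Appendix~\ref{app:rates} provides sums of $n$ terms with error $n^{-\beta}\log^Cn$ in $W^{m,\infty}$. Their terms are $(C\log n,C)$-simple, their coefficients and $W^{m+1,\infty}$ norms are at most $n^C$, and their $L^\infty$ norms are bounded. Choose $r$ and $n$ as in the preceding proof to obtain the upper bound. The same appendix gives $\varepsilon_n(K)_{H^m}\ge cn^{-\beta}$, so the lower bound follows from Lemma~\ref{lem:lower} with $p=2$ and $a>2\beta$.
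\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mc}]
Up to an error $\varepsilon/4$, the function is the mean of a finitely supported distribution on $\pm\D$. Let $F$ be the average of $n=\lceil Cd\ell/\varepsilon^2\rceil$ independent samples. Consider the derivatives of order at most $m$ on a grid of mesh at most $2^{-3\ell}$ with $2^{Cd\ell}$ points. By Hoeffding's inequality and a union bound, with positive probability all of them are within $\varepsilon/4$ of their means. Passing from the grid to $\Omega$ adds at most $2d2^{-2\ell}\le\varepsilon/4$. Apply Theorem~\ref{thm:main} with $r=\lfloor\sqrt n\rfloor$ and $C\ell$ in place of $\ell$.
\end{proof}

\section{Conclusion}

A deep network of size $W$ and depth $L$ can replace about $WL$ terms of a classical approximation, whether or not those terms are localized. This holds in Sobolev norms, for general activations and with bounded weights. On convex hulls of simple dictionaries, the product $WL$ determines the optimal error through the entropy numbers.

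Three problems remain. For activations such as tanh, it is not known whether unrestricted weights allow a better exponent; the classical bound on the VC dimension is of order $W^4$ \cite{KM}. It is also unclear whether dense networks of width $N$ can replace $N^2L^2$ arbitrary terms, since our construction gives about $NL^2$. Finally, Definition~\ref{def:simple} requires circuits of logarithmic depth, and we do not know whether polynomial size is enough.

\appendix

\section{Examples of simple functions}\label{app:simple}

Comparison, and the sum or product of $k^{O(1)}$ integers with $k^{O(1)}$ digits, have Boolean circuits of depth $O(\log k)$. For iterated products this is the theorem of \cite{BCH}. The same therefore holds for the evaluation of a piecewise polynomial whose degree, number of pieces and number of digits are $k^{O(1)}$.

In particular, if $g$ is $(\ell,\kappa)$-simple and $|c|\le2^\ell$, then $cg$ is $(2\ell,C\kappa)$-simple. To see this, compute $g$ and $c$ with $3b$ digits after the point, multiply, and round.

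Call a continuous function $\varrho:\R\to\R$ \emph{piecewise analytic} if $\R$ is a finite union of closed intervals $I$ with the following property. For some $c>0$, the restriction $\varrho|_I$ extends holomorphically, with at most polynomial growth, to $\bigcup_{t\in I}\{z:|z-t|<c(1+|t|)\}$. Examples are $\mathrm{ReLU}^k$, $e^{-|t|}$, sigmoid, tanh, arctan, softplus, SiLU, GELU, ELU and softsign.

\begin{lemma}\label{lem:simple}
Fix an integer $k$ and a finite list of piecewise analytic functions, and let $\ell\ge\log_2(4d)$. Let $g$ be an expression of nesting depth at most $k$ in the coordinates and in real constants of modulus at most $2^\ell$. The allowed operations are sums of at most $d+1$ terms, products of two terms, the cosine and the functions in the list. Then $g$ is $(C\ell,C)$-simple, where $C$ depends only on $k$ and the list. So is the product of $g$ with the indicator of an intersection of at most $2d+2$ open or closed half-spaces.
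\end{lemma}

\begin{proof}
All intermediate values, and the Lipschitz constants of all operations on the relevant ranges, are at most $2^{C\ell}$. It is therefore enough to perform each operation with $b'=Cb$ digits.

For a function in the list, cover $[-2^{b'},2^{b'}]$ by $O(b')$ intervals, each lying in one piece and having length at most $c(1+|t|)/4$, where $t$ is its center. On each of them, a Taylor polynomial of degree $O(b')$ has error at most $2^{-b'}$ and monomial coefficients of size $2^{O(b')}$. For the cosine, multiply by a rounded value of $1/(2\pi)$, drop the integer part, and use one Taylor polynomial. Every operation thus has circuits of depth $O(\log(db))$, and there are at most $k$ levels.

On the grid, the indicator of a half-space is a linear threshold function of $db$ bits. Every such function has an exact representation with integer weights of $O(db\log(db))$ digits \cite{Mur}. It therefore also has a circuit of depth $O(\log(db))$.
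\end{proof}

\section{Classical estimates used in Corollary~\ref{cor:rates}}\label{app:rates}

For $t>m$, the unit ball of $H^t(\Omega)$ has entropy numbers at least $cn^{-(t-m)/d}$ in $H^m(\Omega)$. For integer $t$ the same holds for the unit ball of $W^{t,\infty}(\Omega)$; see \cite{ET}. All terms used below are $(C\log n,C)$-simple by Lemma~\ref{lem:simple}.

\paragraph{Sobolev balls.}
Extend $f$ to a $2\pi$-periodic function by reflection and a cutoff in each variable. The de la Vall\'ee Poussin mean of order $k$ has $O(k^d)$ terms and error $O(k^{-(s-m)})$ in $W^{m,\infty}$. The entropy bound is the one just quoted.

\paragraph{Korobov balls.}
The same extension preserves the bounds on mixed derivatives, up to a constant. For $\boldsymbol j\in\N^d$, let $\Delta_{\boldsymbol j}$ be the tensor product of differences of consecutive dyadic de la Vall\'ee Poussin operators. The Jackson and Bernstein inequalities in each variable give
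\[
\|\Delta_{\boldsymbol j}f\|_{W^{m,\infty}}\le C2^{-(s-m)|\boldsymbol j|}.
\]
The sum over $|\boldsymbol j|\le k$ has $O(2^kk^{d-1})$ terms, frequencies $O(2^k)$, and error $O(2^{-(s-m)k}k^{d-1})$. For the entropy bound, observe that $K$ contains the unit ball of $W^{s,\infty}([0,1])$, regarded as functions of $x_1$.

\paragraph{Variation balls.}
The cube lies in the ball of radius $\sqrt d$, and we rescale two results from the unit ball to this ball. By \cite[Theorem 3]{S25}, every $f\in K$ is within $Cn^{-1/2-(2(s-m)+1)/(2d)}$ in $W^{m,\infty}$ of a combination of $n$ dictionary elements with $\sum|c_i|\le1$. By \cite[Theorem 1]{MSX}, $K$ contains a ball of $H^t$ with $t=(d+2s+1)/2$. Since $(t-m)/d=\beta$, the entropy bound follows.

\end{document}
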